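# Minimax estimation for longitudinal data with symmetric errors and informative dropouts of limited look-ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ subjects followed over $m$ visits, with mean vector $\mu$ and unstructured scatter matrix $\Gamma\Gamma^T$, where $\Gamma$ is lower triangular. Dropout may depend, in an unknown way, on the past and on the very response that is lost. The errors satisfy symmetry and small-ball conditions, which cover continuous elliptical laws and require no moments. Suppose that a fixed fraction of subjects completes the study, that the probability $p_j$ of leaving at visit $j$ is below a small constant, and that $m$ is at most a small multiple of $n$. We prove that the minimax error for a contrast $v^T\mu$ has order $\|a\|/\sqrt n+\sum_j|a_j|p_j$, where $a=\Gamma^Tv$. The price of giving up missingness at random is therefore controlled by the Euclidean norm of $(p_j)$ rather than by its sum, and it vanishes as a fixed amount of dropout is spread over more visits. When dropout can look a known number of visits ahead, we also find the minimax rate for the whole mean and, under normality, for the mean and covariance jointly.

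**Keywords:** Cholesky decomposition; informative dropout; longitudinal data; minimax rate; regression depth; robustness

## 1. Introduction

Most longitudinal studies lose subjects, often for reasons related to the response. Since these reasons are poorly understood, one would like to estimate the mean and covariance without modelling them.

Qin and Zhu [19] did so for elliptical errors. The Cholesky decomposition [18] turns the problem into a chain of regressions of each response on its past. If responses are missing at random (MAR), the errors of these regressions stay symmetric among the remaining subjects. For a fixed number of visits, this gives robust and asymptotically normal estimators of the regression and Cholesky coefficients. Other work on incomplete multivariate or longitudinal data also assumes an ignorable mechanism; see, for example, Danilov *et al.* [6] and Aue *et al.* [2].

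MAR fails when a patient misses a visit because of how she is doing that day. The usual remedies are a parametric dropout model [10], a sensitivity model [21], or exclusion restrictions [9,23]. Alternatively, the affected subjects may be treated as contamination, in the sense of Huber's model [4,12] or of the realisable model of Ma *et al.* [17]. The error is then governed by the total fraction of affected subjects. When that fraction is constant, Huber's model precludes consistency, and the all-or-nothing realisable model allows only logarithmic rates [24].

In this paper we show that the total fraction is the wrong measure for dropouts. We keep one qualitative restriction on the mechanism, the non-future dependence of Kenward *et al.* [15]: leaving may depend on past and current responses but not on later ones. Apart from this, we assume that the errors satisfy symmetry and small-ball conditions and that a fixed fraction of subjects completes the study. The results are as follows.

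First, if each $p_j$ is below a small constant and $m$ is at most a small multiple of $n$, a single estimator attains the rate
$$
\frac{\|a\|}{\sqrt n}+\sum_{j=1}^m|a_j|\,p_j,\qquad a=\Gamma^Tv, \tag{1}
$$
for every contrast $v^T\mu$. No estimator does better, whatever $\Gamma$, $v$ and $(p_j)$ are, even for normal errors with known covariance. If a fraction $\tau$ of the subjects leaves at an even pace, the second term is at most $\tau\|a\|/\sqrt m$. Thus root-$n$ estimation is possible with a constant fraction of informative dropouts when $m$ is proportional to $n$. The restriction on $m$ is necessary up to its constant.

Second, if dropout can look a known number $L$ of visits ahead, the unavoidable error is the square root of the probability that two independent subjects drop out fewer than $L$ visits apart. We prove this for the whole mean vector and, under normality, for the mean and covariance jointly.

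Third, for sub-Gaussian innovations, a linear programming estimator attains (1) up to a factor $\sqrt{\log(e/p_j)}$ in the $j$th term, without symmetry.

To our knowledge these rates are new, but several ingredients have precedents. We use the chain of regressions from [19] and the regression depth of Rousseeuw and Hubert [20]. Averaging over depth levels is related to depth-trimmed means [11] and to the conversion of robust estimators into stable ones in differential privacy [14]. The order $m^{-1/2}$ is familiar from coin-flipping protocols in which a party may quit after seeing the current coin [5]. Sun and Crawford [22] studied a bias that vanishes on fine time grids in a parametric causal model.

Sections 2 and 3 give the model and the method. Section 4 states the results, Section 5 works out examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Models

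The subjects are independent and identically distributed. Subject $i$ has observed covariates $X_i\in\mathbb R^d$ and responses
$$
Y_i=(Y_{i1},\dots,Y_{im})^T=\beta X_i+\Gamma Z_i. \tag{2}
$$
Here $\beta$ is an $m\times d$ matrix, $\Gamma$ is lower triangular with positive diagonal, and $Z_i$ is the vector of standardized innovations. If $Z_i$ has identity covariance, the error covariance is $\Sigma=\Gamma\Gamma^T$. The coefficients are specific to each visit, so they cannot be learned from the first visit alone. When $X_i\equiv1$, we write $\mu$ for $\beta$.

Let $D_i\in\{1,\dots,m,\infty\}$ be the first missed visit. The response $Y_{ij}$ is observed exactly when $R_{ij}=1\{D_i>j\}$ equals one. Put $p_j=P(D_i=j)$.

We say that the dropouts have **look-ahead $L$** if, for every $j$, the hazard
$$
P(D_i=j\mid D_i\ge j,X_i,Y_i)
$$
depends only on $X_i$ and on the $Y_{ik}$ with $k\le j+L-1$. The hazards are otherwise arbitrary and may take the values 0 and 1. Look-ahead 0 is MAR. Look-ahead 1 is non-future dependence and includes the model of [10]. Look-ahead $m$ is no restriction at all.

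## 3. Proposed method

Let $S$ be a finite sample of pairs $(h,y)\in\mathbb R^k\times\mathbb R$. The regression depth of $\theta\in\mathbb R^k$ and the depth region at level $\gamma$ are
$$
\operatorname{dep}_S(\theta)=\min_{u\ne0}\#\{(h,y)\in S:(u^Th)(y-\theta^Th)\ge0\},\qquad
\Theta_S(\gamma)=\{\theta:\operatorname{dep}_S(\theta)\ge\gamma|S|\}.
$$
For $t\in\mathbb R^k$, let $U_S(\gamma)$ and $V_S(\gamma)$ be the supremum and infimum of $t^T\theta$ over $\Theta_S(\gamma)$. We estimate the regression function at $t$ by the average midpoint
$$
T(S,t)=4\int_{1/8}^{1/4}\{U_S(\gamma)+V_S(\gamma)\}\,d\gamma. \tag{3}
$$
If $\Theta_S(1/4)$ is empty or $\Theta_S(1/8)$ is unbounded, we set $T(S,t)=0$.

*Remark 1.* The depth regions in (3) have constant width and do not shrink with $n$. The accuracy comes from the averaging. Adding or deleting one point shifts the level by $O(1/n)$, so it changes $T$ by $O(1/n)$ in any dimension, provided the regions stay nonempty and bounded. This single property controls both the variance and the effect of informative deletions.

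Write $h_{ij}=(X_i^T,Y_{i1},\dots,Y_{i,j-1})^T$ and $S_j=\{(h_{ij},Y_{ij}):R_{ij}=1\}$. The mean $\beta x$ at a covariate value $x$ is estimated as follows.

*Step 1.* Set $t_1=x$.

*Step 2.* For $j=1,\dots,m$, compute $\hat\mu_j=T(S_j,t_j)$ and set $t_{j+1}=(t_j^T,\hat\mu_j)^T$.

*Step 3.* Return $\hat\mu(x)=(\hat\mu_1,\dots,\hat\mu_m)^T$.

*Remark 2.* The same recursion estimates the unit Cholesky factor $\Lambda=\Gamma\operatorname{diag}(\Gamma_{11},\dots,\Gamma_{mm})^{-1}$. For its $k$th column, take the first $k$ entries to be $0,\dots,0,1$, and run Step 2 from $j=k+1$ with $t_{k+1}=(0,\dots,0,1)^T$.

*Remark 3.* Depth regions are expensive to compute, so we also consider a polynomial-time alternative to Step 2. Among weights on the subjects seen at visit $j-1$ (all subjects if $j=1$), find $w$ minimizing $\max_i|w_i|$ subject to $\sum_iw_ih_{ij}=t_j$. Fill in the responses lost at visit $j$ by least squares on $S_j$, and let $\hat\mu_j$ be the $w$-weighted sum of the completed responses. Use zero if either step is undefined. We call the result $\hat\mu^{\rm LP}$. It combines residual balancing [1] with Kashin's representation [16].

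## 4. Theoretical properties

Fix $0<\alpha\le1/2$ and $0<\eta<K$. Positive constants $c_0,c,C$ depend only on these three numbers, and $\|\cdot\|$ is the Euclidean norm. Let $H_i=(X_i^T,Z_i^T)^T$. We use the following conditions.

**(C.1)** For each $j$, the conditional law of $(Z_{ij},\dots,Z_{im})$ given $(X_i,Z_{i1},\dots,Z_{i,j-1})$ is symmetric about the origin.

**(C.2)** For every unit vector $u$, $P(\eta\le|u^TH_i|\le K)\ge1-\alpha/200$.

**(C.3)** $P(D_i=\infty)\ge2\alpha$.

Continuous elliptical errors with $X_i\equiv1$ satisfy (C.1) and (C.2). Indeed, $u^TH_i$ then has the law of $u_0+(1-u_0^2)^{1/2}Z_{i1}$, so $\eta$ and $K$ depend only on $\alpha$ and the law of $Z_{i1}$. The multivariate Cauchy law is an example, with constants free of $m$. Condition (C.3) is marginal: subjects with certain histories may be sure to leave.

The first theorem also allows outliers. Recorded entries may be altered arbitrarily, provided that alterations use no responses from later visits, and alterations of covariates use no responses. Let $o_j$ be the fraction of subjects with an altered entry in $(h_{ij},Y_{ij})$.

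**Theorem 1.** *Assume (C.1)–(C.3), $L\in\{0,1\}$ and $d+m\le c_0n$. Put*
$$
f_j=\frac Ln\#\{i:D_i=j\}+2o_j,\qquad \mathcal E=\Big\{\max_jf_j\le\alpha/10,\ \sum_jf_j^2\le1\Big\}.
$$
*Let $x\ne0$, $v\in\mathbb R^m$, $a=\Gamma^Tv$ and $y>0$. The probability that $\mathcal E$ occurs and*
$$
|v^T\{\hat\mu(x)-\beta x\}|>C\|x\|\Big\{\|a\|\sqrt{y/n}+\sum_j|a_j|f_j\Big\}
$$
*is at most $2e^{-y}+e^{-cn}$. The same holds for the error in the $k$th column of $\Lambda$, with $\|x\|$ replaced by $1/\Gamma_{kk}$.*

Under MAR without outliers, all $f_j$ vanish. The same estimator is then root-$n$ consistent even when $m$ is proportional to $n$.

In the remaining results there are no outliers and $X_i\equiv1$. We take $\eta$ and $K$ so that normal errors satisfy (C.2). The dropout distribution $p=(p_1,\dots,p_m)$ is any fixed vector with $\sum_jp_j\le1-2\alpha$, so (C.3) holds.

**Theorem 2.** *Let $L=1$, $m+1\le c_0n$ and $\max_jp_j\le\alpha/20$. Let $v\neq0$, and denote the quantity (1) by $\Delta$.*

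*(a) Under (C.1) and (C.2), $P\{|v^T(\hat\mu-\mu)|>C\Delta\}\le1/10$.*

*(b) For every $\Gamma$ and every estimator of $v^T\mu$, even one that knows $\Gamma$ and $p$, there are a normal model with this $\Gamma$ and a mechanism with look-ahead 1 and dropout distribution $p$ under which the error is at least $\Delta/3$ with probability at least $1/4$.*

Since $\|a\|^2=v^T\Sigma v$, the worst standardized contrast has minimax error of order $n^{-1/2}+\|p\|$. For longer look-ahead, define
$$
\kappa_L=\Big(\sum_{|j-k|<L}p_jp_k\Big)^{1/2}.
$$
It increases from $\kappa_1=\|p\|$ to $\kappa_m=\sum_jp_j$.

**Theorem 3.** *Let $n$ and $m$ be arbitrary, and let $1\le L\le m$ be known. The suprema below include all mechanisms with look-ahead $L$ and dropout distribution $p$. The symbol $\asymp$ hides only constants depending on $\alpha,\eta,K$.*

*(a) Over all models satisfying (C.1) and (C.2),*
$$
\inf_{\tilde\mu}\sup E\min\{1,\|\Gamma^{-1}(\tilde\mu-\mu)\|\}\asymp\min\{1,\sqrt{m/n}+\kappa_L\}.
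$$
*(b) Over all normal models, with TV denoting total variation distance,*
$$
\inf_{\tilde\mu,\tilde\Sigma}\sup E\,\mathrm{TV}\{N(\tilde\mu,\tilde\Sigma),N(\mu,\Sigma)\}\asymp\min\{1,m/\sqrt n+\kappa_L\}.
$$
*The estimators attaining these rates do not use $p$.*

By inequality (7) below, part (b) controls the mean in Mahalanobis norm and the covariance in relative Frobenius norm, both truncated at one.

**Theorem 4.** *Let $L=1$ and $m+1\le c_0n$. Assume (C.2) and, in place of (C.1), that $E(e^{sZ_{ij}}\mid Z_{i1},\dots,Z_{i,j-1})\le e^{K^2s^2/2}$ for all $j$ and all real $s$. For every $v$, with probability at least $9/10$,*
$$
|v^T(\hat\mu^{\rm LP}-\mu)|\le C\Big\{\frac{\|a\|}{\sqrt n}+\sum_j|a_j|p_j\sqrt{\log(e/p_j)}\Big\}.
$$

The next result shows that the bound on $m$ in Theorems 1, 2 and 4 cannot be dropped.

**Proposition 1.** *Let $m>n$ and $0<\delta\le1/2$. For every estimator of $\mu_{n+1}$ there is a normal model with MAR dropouts and $\sum_jp_j\le\delta$ in which (1) is at most $2/\sqrt n$, yet the error is at least $\delta$ with probability at least $1/3$.*

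*Remark 4.* Some symmetry or tail condition is also needed. Let $\pi=1/(2m)$ and $Y_j=N_j+(B_j-\pi)/\sqrt\pi$, with independent standard normal $N_j$ and Bernoulli($\pi$) variables $B_j$. Let a subject leave at the first $j$ with $B_j=1$. This mechanism has look-ahead 1, and the variances are at most 2. The observed data have the same law as independent $N(-\sqrt\pi,1)$ responses with completely random dropout. The two mean vectors are $1/\sqrt2$ apart for every $m$.

## 5. Examples

Take the mean at the last visit as the target, with unit scale, and let $p_j=\tau/m$. Then $a$ is the last row of $\Gamma$. Under the conditions of Theorem 2, with $m\geq2$ and a fixed correlation parameter $0<\varrho<1$, the rates are as follows.

| Error structure | Order of $a_j$ | Minimax error |
|---|---|---|
| First-order autoregressive | $\varrho^{m-j}$ | $n^{-1/2}+\tau/m$ |
| Exchangeable | $1/j$ for $j<m$, and $1$ for $j=m$ | $n^{-1/2}+\tau(\log m)/m$ |
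| Random walk | $m^{-1/2}$ | $n^{-1/2}+\tau/\sqrt m$ |

For fixed $\tau$, the root-$n$ rate is reached once $m$ has order $\sqrt n$, $\sqrt n\log n$ and $n$, respectively. The random walk is the worst case. The estimator is not told which structure holds.

For the same $p$, we have $\kappa_L\asymp\tau\sqrt{L/m}$. Under (C.1) and (C.2) with $m/n\to0$, uniformly consistent estimation of the mean in Mahalanobis norm is therefore possible exactly when $L/m\to0$. In words, subjects must be able to foresee only a vanishing part of the follow-up.

## 6. Discussions and future work

Informative dropout at one visit distorts only the innovation at that visit. Distortions at different visits point in orthogonal directions and add in quadrature, which is why frequent visits help. The gain rests on limited look-ahead, an assumption that becomes stronger as visits get closer together. Theorem 3 measures the cost of relaxing it, and $L$ can serve as a sensitivity parameter.

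The results are rates. The constants in the proofs are large, and we have made no numerical study. We have no polynomial-time algorithm for the estimators in Theorems 1–3, and we do not claim that the outlier term in Theorem 1 is optimal. The full covariance is treated only under normality; for other errors we estimate the mean and $\Lambda$. The sharp rate for a single contrast when $L$ grows remains open.

## Appendix. Proofs

We use the following standard facts [3].

- For a class of sets of VC dimension $V\geq1$, the largest deviation of empirical from true probabilities exceeds $C\sqrt{V/n}+s$ with probability at most $e^{-2ns^2}$. Its mean square is at most $CV/n$.
- If a function $F$ of independent variables changes by at most $b_i$ when the $i$th variable changes, then $Ee^{s(F-EF)}\le\exp(s^2\sum_ib_i^2/8)$.
- If $Ee^{sW}\le e^{\sigma^2s^2/2}$ for all $s$, we call $W$ sub-Gaussian with proxy $\sigma^2$. Then $Ee^{W^2/(4\sigma^2)}\le\sqrt2$.

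Generate the dropouts by comparing the hazards with independent uniform variables. Let $\mathcal F_j$ be generated by these uniforms, any other auxiliary randomness, all covariates, and all $Z_{ik}$ with $k\le j$. Put $R_{ij}=1$ for $j\le0$. Since $R_{ij}$ is $\mathcal F_{j+L-1}$-measurable, the set
$$
A_j=\{i:R_{i,j-L}=1\}
$$
is $\mathcal F_{j-1}$-measurable. Let $g_{ij}=(X_i^T,Z_{i1},\dots,Z_{i,j-1})^T$. For a unit vector $\ell\in\mathbb R^{m-j+1}$, define the ideal sample
$$
S_j^\circ(\ell)=\{(g_{ij},\ \ell^T(Z_{ij},\dots,Z_{im})^T):i\in A_j\}.
$$
We write $S_j^\circ$ when $\ell=(1,0,\dots,0)^T$.

### A.1 Three lemmas

Put $\rho=K/\eta$. Define $\bar T$ by (3) after truncating $U_S$ and $V_S$ to $[-\rho\|t\|,\rho\|t\|]$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. This defines $\bar T$ for every sample. An *edit* is an insertion or deletion of one pair.

**Lemma 1.** *Negating all responses negates $\bar T$. If $S'$ is obtained from a nonempty sample $S$ by $k$ edits, then*
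$$
|\bar T(S',t)-\bar T(S,t)|\le16\rho\|t\|k/|S|.
$$

*Proof.* Negating the responses negates each depth region, which gives the first claim.

For $\gamma\in[0,1]$, one edit changes $\operatorname{dep}_S(\theta)-\gamma|S|$ by at most one. With $\delta=k/|S|$, it follows that
$$
\Theta_S(\gamma+\delta)\subset\Theta_{S'}(\gamma)\subset\Theta_S(\gamma-\delta).
$$
The truncated $U_S$ and $V_S$ are monotone on the whole real line and bounded by $\rho\|t\|$. Shifting the interval of integration by $\delta$ changes either integral by at most $2\rho\|t\|\delta$. Adding the two and multiplying by 4 gives the bound. ∎

Let $\mathcal G$ be the event on which the following hold.

1. At least $\alpha n$ subjects complete the study.
2. For every unit $u$, at most $\alpha n/100$ subjects have $|u^TH_i|\notin[\eta,K]$.
3. For all $j$ and $\ell$, the depth of $0$ in $S_j^\circ(\ell)$ is at least $0.45|A_j|$.

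**Lemma 2.** *Under (C.1)–(C.3) and $d+m\le c_0n$, we have $P(\mathcal G)\ge1-e^{-cn}$. On $\mathcal G$, if $S$ is within $\alpha n/10$ edits of some $S_j^\circ(\ell)$, then $T(S,t)=\bar T(S,t)$ for all $t$. Moreover, $\Theta_S(1/4)$ is nonempty and $\Theta_S(1/8)$ is bounded.*

*Proof.* Property 1 follows from Hoeffding's inequality. The sets counted in properties 2 and 3 are Boolean combinations of a bounded number of half-spaces in $(H_i,1\{i\in A_j\})$. Their VC dimension is thus at most $C(d+m)$. By (C.2), each set in property 2 has probability at most $\alpha/200$. By (C.1), each set in property 3 has probability at least $P(i\in A_j)/2$. The VC inequality and a union bound over $j$ prove the first claim.

Now work on $\mathcal G$ and put $N=|A_j|\ge\alpha n$. Then
$$
\operatorname{dep}_S(0)-|S|/4\ge(0.45-0.25-0.1)N>0,
$$
so $0\in\Theta_S(1/4)$.

Suppose $\|\theta\|>\rho$, and take $u=\theta$ in the definition of depth. A pair $(g,z)$ is counted only if $|\theta^Tg|\le|z|$. This forces $|\theta^Tg|<\eta\|\theta\|$ or $|z|>K$. By property 2, at most $N/50$ pairs of the ideal sample are counted. Hence
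$$
\operatorname{dep}_S(\theta)-|S|/8\le(0.02-0.125+0.1)N<0.
$$
Thus $\Theta_S(1/8)$ lies in the ball of radius $\rho$, and no truncation occurs. ∎

**Lemma 3.** *Assume (C.1). Let $t\ne0$ and the unit vector $\ell$ be $\mathcal F_{j-1}$-measurable, and put*
$$
M=1\{|A_j|\ge\alpha n\}\,\bar T(S_j^\circ(\ell),t)/\|t\|.
$$
*Given $\mathcal F_{j-1}$, the variable $M$ is sub-Gaussian with proxy $\sigma^2/n$, where $\sigma^2=256\rho^2/\alpha$.*

*Proof.* Given $\mathcal F_{j-1}$, the responses in the ideal sample are independent and symmetric. By Lemma 1, $M$ is an odd function of them, so it has mean zero. Changing one response is two edits and moves $M$ by at most $32\rho/|A_j|$. The bounded differences inequality completes the proof. ∎

### A.2 Proof of Theorem 1

Standardize the recorded data by the map $(X,Y)\mapsto(X,\Gamma^{-1}(Y-\beta X))$. For unaltered records, $h_{ij}=G_jg_{ij}$ and $Y_{ij}=b_j^Tg_{ij}+\Gamma_{jj}Z_{ij}$, with fixed invertible $G_j$ and fixed $b_j$. Let $\tilde S_j$ be the standardized version of $S_j$. The depth regions of the two samples correspond under $G_j^T\theta=b_j+\Gamma_{jj}\tilde\theta$. Whenever the regions are nonempty and bounded, this gives
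$$
T(S_j,G_j\tilde t)=b_j^T\tilde t+\Gamma_{jj}T(\tilde S_j,\tilde t). \tag{4}
$$

Define an auxiliary recursion by
$$
\tilde t_1=x,\qquad \zeta_j=\bar T(\tilde S_j,\tilde t_j),\qquad \tilde t_{j+1}=(\tilde t_j^T,\zeta_j)^T.
$$
Because $L\le1$, the sample $\tilde S_j$ is $\mathcal F_j$-measurable, and so $\tilde t_j$ is $\mathcal F_{j-1}$-measurable. Also, $\tilde S_j$ is within $nf_j$ edits of $S_j^\circ$. On $\mathcal G\cap\mathcal E$, Lemma 2, equation (4) and induction on $j$ give
$$
\hat\mu(x)-\beta x=\Gamma\zeta.
$$
The error of the contrast is therefore $a^T\zeta$.

Let $M_j$ be the variable in Lemma 3 for $S_j^\circ$ and $\tilde t_j$. It is $\mathcal F_j$-measurable. On $\mathcal G$, Lemma 1 gives
$$
\zeta_j=\|\tilde t_j\|(M_j+r_j),\qquad |r_j|\le16\rho f_j/\alpha. \tag{5}
$$
Consequently $\|\tilde t_{j+1}\|^2=\|\tilde t_j\|^2\{1+(M_j+r_j)^2\}$, and
$$
\max_j\|\tilde t_j\|^2\le\|x\|^2\exp\Big(2\sum_jM_j^2+2\sum_jr_j^2\Big). \tag{6}
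$$

By Lemma 3 and successive conditioning, $E\exp\{n\sum_jM_j^2/(4\sigma^2)\}\le2^{m/2}$. Since $m\le c_0n$, we have $\sum_jM_j^2\le1$ with probability at least $1-e^{-cn}$. On this event and $\mathcal G\cap\mathcal E$, inequality (6) bounds every $\|\tilde t_j\|$ by $C_1\|x\|$, for a constant $C_1$. Then (5) gives
$$
|a^T\zeta|\le\Big|\sum_ja_j\min(\|\tilde t_j\|,C_1\|x\|)M_j\Big|+C\|x\|\sum_j|a_j|f_j.
$$
The coefficients of $M_j$ in the first sum are predictable and bounded. By Lemma 3, that sum is sub-Gaussian with proxy $C_1^2\|x\|^2\|a\|^2\sigma^2/n$. Its tail bound proves the first assertion.

For the $k$th column of $\Lambda$, the standardized starting vector is $\tilde t_{k+1}=(0,\dots,0,1/\Gamma_{kk})^T$. The error is again $\Gamma\zeta$, now with $\zeta_1=\dots=\zeta_k=0$, and the same argument applies. ∎

### A.3 Proof of Theorem 2

Divide the visits into consecutive blocks $J_b$ of length $L$, the last possibly shorter. Let $j_b$ be the last visit of $J_b$, and put $P_b=\sum_{j\in J_b}p_j$.

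**Lemma 4.** *Let $\delta\in\mathbb R^m$ vanish outside $\{j_b\}$ and satisfy $|\delta_{j_b}|\le P_b$. For any $\Gamma$, the models $N(\Gamma\delta,\Sigma)$ and $N(-\Gamma\delta,\Sigma)$ can be given mechanisms, each with look-ahead $L$ and dropout distribution $p$, that produce the same law of the observed data.*

*Proof.* The coordinates of $W=\Gamma^{-1}Y$ are independent $N(\pm\delta_j,1)$ variables. Observing an initial segment of $Y$ is equivalent to observing the same segment of $W$.

Fix $b$, and let $\phi_\pm$ be the two densities of $W_{j_b}$. Put $\lambda=P_b/(1-\sum_{b'<b}P_{b'})\ge P_b$. The overlap of the densities satisfies
$$
\omega=\int\min(\phi_+,\phi_-)\ge1-|\delta_{j_b}|\ge1-\lambda.
$$
Under the sign $\pm$, let a subject who reaches the block complete it with probability
$$
\frac{1-\lambda}{\omega}\cdot\frac{\min(\phi_+,\phi_-)(W_{j_b})}{\phi_\pm(W_{j_b})}\le1.
$$
Otherwise, let the subject leave at $k\in J_b$ with probability $p_k/P_b$.

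Under either sign, the block is completed with probability $1-\lambda$, independently of the earlier responses. Given completion, $W_{j_b}$ has density $\min(\phi_+,\phi_-)/\omega$. Without completion, $W_{j_b}$ is not observed. The observed laws therefore agree, and the dropout distribution is $p$. The hazard at $k\in J_b$ involves only responses up to $j_b\le k+L-1$. ∎

For part (a), note that $\sum_jf_j\le1$ and $Ef_j=p_j$. Hoeffding's inequality gives $P(\mathcal E^c)\le me^{-cn}$. Markov's inequality gives $\sum_j|a_j|f_j\le50\sum_j|a_j|p_j$ with probability at least $0.98$. Apply Theorem 1 with $y=5$, and take $c_0$ small enough that the exponential terms are negligible.

For part (b), apply Lemma 4 with $L=1$ and $\delta_j=p_j\operatorname{sign}(a_j)$. The two targets are $\pm\sum_j|a_j|p_j$. Under one of the models, any estimator errs by at least $\sum_j|a_j|p_j$ with probability at least $1/2$.

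Next take $\mu=\pm\Gamma a/(2\sqrt n\|a\|)$ with completely random dropout. The two sample laws are within total variation $2\Phi(1/2)-1<1/2$. Under one of them, the error is at least $\|a\|/(2\sqrt n)$ with probability at least $1/4$. The larger of the two lower bounds is at least $\Delta/3$. ∎

### A.4 Proof of Theorem 3

We keep the blocks of A.3. They satisfy $\sum_bP_b^2\le\kappa_L^2\le3\sum_bP_b^2$.

**Lower bounds.** Lemma 4 with $\Gamma=I$ and $\delta_{j_b}=P_b$ gives indistinguishable models with means $\pm\delta$, where $\kappa_L/\sqrt3\le\|\delta\|\le1$. Their total variation distance is $2\Phi(\|\delta\|)-1\ge c\|\delta\|$. This gives the term $\kappa_L$ in both parts.

Completely random dropout cannot make estimation easier than it is with complete data. For complete normal data, the minimax risk in (a) has the classical order $\min(1,\sqrt{m/n})$. The risk in (b) has order $\min(1,m/\sqrt n)$ by [8]. This gives the other terms.

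**Preparation for the upper bounds.** We may assume $m+1\le c_0n/4$, since otherwise the bounds are trivial. Consider a block $J=J_b=\{s+1,\dots,s'\}$. A subject in $A_{s+1}$ who does not complete $J$ has $D_i\in J_{b-1}\cup J_b$, where $J_0=\emptyset$. Let $q_b$ be the fraction of subjects with $D_i$ in this union, computed in the group of subjects used for the block. All groups below have size at least $n/4$, so
$$
\sum_bEq_b^2\le4\kappa_L^2+C/n.
$$

**Upper bound in (a).** Split the subjects into three groups of size $\lfloor n/3\rfloor$: a pilot group, a group for odd blocks and a group for even blocks. We apply A.1 to each group, and let $\mathcal G'$ be the intersection of the three events $\mathcal G$.

For $\ell\in\mathbb R^J$, define
$$
\omega(\ell)=\inf_\theta\operatorname{median}_i|\ell^TY_{iJ}-\theta^Th_{i,s+1}|,
$$
where the median is over the completers in the pilot group. Write $\tilde\ell=\Gamma_{JJ}^T\ell$. Each residual has the form $u^TH_i$ with $\|u\|\ge\|\tilde\ell\|$, and one choice of $\theta$ gives equality. Properties 1 and 2 therefore imply, on $\mathcal G'$, that
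$$
\eta\|\tilde\ell\|\le\omega(\ell)\le K\|\tilde\ell\|.
$$
The closed convex hull of $\{\omega\le1\}$ is then the unit ball of a norm obeying the same bounds. (If it is not the unit ball of a norm, use the Euclidean norm.) Choose a $1/2$-net $\mathcal N_b$ of the unit sphere of this norm with at most $5^{|J|}$ points.

Given $t=(1,\tilde\mu_1,\dots,\tilde\mu_s)^T$, let $S(\ell)$ consist of the pairs $(h_{i,s+1},\ell^TY_{iJ})$ for the subjects in the block's group with $R_{is'}=1$. Define $\tilde\mu_J$ as a minimizer over $z\in\mathbb R^J$ of
$$
\max_{\ell\in\mathcal N_b}|T(S(\ell),t)-\ell^Tz|.
$$

Write $\tilde\mu=\mu+\Gamma\zeta$ and $\tilde t=(1,\zeta_1,\dots,\zeta_s)^T$. The vector $\tilde t$ involves the block's own group only through blocks up to $b-2$. The dropout indicators for those blocks depend on responses only up to visit $s$. So $\tilde t$ and $\mathcal N_b$ are determined by the other two groups together with the $\mathcal F_s$ of this group.

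Lemma 3 therefore applies conditionally to $S_{s+1}^\circ(\tilde\ell/\|\tilde\ell\|)$ and $\tilde t$, with $\tilde\ell$ padded by zeros. Call the resulting variables $M(\ell)$, and put
$$
W_b=\max_{\ell\in\mathcal N_b}|M(\ell)|+q_b.
$$
The sub-Gaussian maximal inequality gives $EW_b^2\le C|J|/n+2Eq_b^2$.

Suppose that $\mathcal G'$ holds and that all $q_b\le\alpha/10$. By Lemmas 1 and 2 and the equivariance in (4), the objective at $z$ is
$$
\max_{\ell\in\mathcal N_b}|\tau_\ell-\tilde\ell^T\tilde z|,\qquad\text{where }|\tau_\ell|\le C\|\tilde t\|W_b,
$$
and $\tilde z$ is the standardized version of $z$. The minimizer is $\tilde z=\zeta_J$. Comparing it with $\tilde z=0$ gives $\max_{\mathcal N_b}|\tilde\ell^T\zeta_J|\le2\max_{\mathcal N_b}|\tau_\ell|$. The net property and the norm bounds then yield
$$
\|\zeta_J\|\le4K\max_{\mathcal N_b}|\tau_\ell|\le C\|\tilde t\|W_b.
$$
Hence $1+\|\zeta\|^2\le\prod_b(1+CW_b^2)$, which implies $\min(1,\|\zeta\|^2)\le C\sum_bW_b^2$. The last inequality is trivial if some $q_b>\alpha/10$, so it holds throughout $\mathcal G'$. Taking expectations,
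$$
E\min(1,\|\zeta\|^2)\le C(m/n+\kappa_L^2)+3e^{-cn}.
$$
This proves (a).

**Upper bound in (b).** We use the minimum distance method of Yatracos [25] in each block, with all $n$ subjects. Consider the kernels
$$
Q(\cdot\mid y_{1:s})=N\{\Psi(1,y_{1:s}^T)^T,\Omega\}
$$
on $\mathbb R^J$. Let $\mathcal A$ be the class of sets of $y_{1:s'}$ on which the density of one such kernel exceeds that of another. Define
$$
\mathcal D(Q)=\sup_{A\in\mathcal A}\Big|\frac1n\sum_iR_{is'}\{1_A(Y_{i,1:s'})-Q(A\mid Y_{i,1:s})\}\Big|,
$$
where $Q(A\mid y_{1:s})$ is the probability of the section of $A$ at $y_{1:s}$. Choose $\hat Q$ within $1/n$ of the infimum of $\mathcal D$. The product of these kernels over the blocks is a normal law $N(\tilde\mu,\tilde\Sigma)$.

The kernels and the class $\mathcal A$ are preserved by lower triangular affine maps. We may therefore assume $\mu=0$ and $\Sigma=I$, so the true kernel is $Q_0=N(0,I)$.

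Each set in $\mathcal A$ has the form $\{\|N_1w\|^2-\|N_2w\|^2+\lambda>0\}$, where $w=(1,y_{1:s'}^T)^T$, $\lambda$ is real, and $N_1,N_2$ have $|J|$ rows. This is one polynomial inequality of degree two in $O(|J|m)$ parameters. Such a class has VC dimension at most a constant times the number of parameters [13].

Replacing $R_{is'}$ by $1\{i\in A_{s+1}\}$ changes $\mathcal D(Q_0)$ by at most $q_b$. Let $Z'_{iJ}$ be fresh standard normal vectors. Then $Q_0(A\mid Z_{i,1:s})$ is the conditional mean of $1_A(Z_{i,1:s},Z'_{iJ})$ given the data. Also, substituting $Z'_{iJ}$ for $Z_{iJ}$ does not change the joint law of $(1\{i\in A_{s+1}\},Z_{i,1:s'})$. By Jensen's inequality and two uses of the VC bound, the modified discrepancy has mean square at most $C|J|m/n$. So $\epsilon_b=2\mathcal D(Q_0)+1/n$ satisfies
$$
\sum_bE\epsilon_b^2\le C(m^2/n+\kappa_L^2).
$$
Evaluating both discrepancies at the set where the density of $\hat Q$ exceeds that of $Q_0$ gives
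$$
\frac1n\sum_iR_{is'}\mathrm{TV}\{\hat Q(\cdot\mid Z_{i,1:s}),Q_0\}\le\mathcal D(\hat Q)+\mathcal D(Q_0)\le\epsilon_b.
$$

We next need the inequality
$$
\mathrm{TV}\{N(u,\Omega),N(0,I)\}\ge c\min\{1,\|u\|+\|\Omega-I\|_F\}. \tag{7}
$$
For the mean term, use the half-space $\{z:u^Tz\ge\|u\|^2\}$. For the covariance term, pass to the difference of two independent copies, which at most doubles the distance. Then apply the bound $\mathrm{TV}\{N(0,\Omega),N(0,I)\}\ge\min(1,\|\Omega-I\|_F)/100$ from [7].

On $\mathcal G$, at least $\alpha n/2$ subjects have conditional distance at most $2\epsilon_b/\alpha$. If $\epsilon_b$ is below a small constant, (7) shows that these subjects satisfy
$$
\|\hat\Psi g_{i,s+1}\|+\|\hat\Omega-I\|_F\le C\epsilon_b.
$$
Applying property 2 to each row of $\hat\Psi$, the sum of $\|\hat\Psi g_{i,s+1}\|^2$ over these subjects is at least $0.49\alpha n\eta^2\|\hat\Psi\|_F^2$. Hence $\|\hat\Psi\|_F+\|\hat\Omega-I\|_F\le C\epsilon_b$.

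If all $\epsilon_b$ are below a small constant, the chain rule for the Kullback–Leibler divergence gives
$$
\mathrm{KL}\{N(0,I)\,\|\,N(\tilde\mu,\tilde\Sigma)\}\le C\sum_b(\|\hat\Psi_b\|_F^2+\|\hat\Omega_b-I\|_F^2)\le C\sum_b\epsilon_b^2.
$$
By Pinsker's inequality, the squared total variation distance is at most $C\sum_b\epsilon_b^2$. This bound is trivial if some $\epsilon_b$ is not small, so it holds throughout $\mathcal G$. Taking expectations proves (b). ∎

### A.5 Proof of Theorem 4

Properties 1 and 2 of $\mathcal G$ do not use (C.1). The vectors $Z_i$ have sub-Gaussian projections, so the usual net argument gives $\sum_iH_iH_i^T\preceq CnI$ with probability at least $1-e^{-cn}$. Let $\mathcal G''$ be the event on which all three statements hold. On $\mathcal G''$, every set $S$ of at least $\alpha n$ subjects satisfies, for all $u$,
$$
\sum_{i\in S}|u^TH_i|\ge cn\|u\|,\qquad\sum_{i\in S}(u^TH_i)^2\ge cn\|u\|^2.
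$$

Write $\hat\mu^{\rm LP}=\mu+\Gamma\zeta$ and $\tilde t_j=(1,\zeta_1,\dots,\zeta_{j-1})^T$. The weights at visit $j$ are $\mathcal F_{j-1}$-measurable and satisfy $\sum_{A_j}w_ig_{ij}=\tilde t_j$. On $\mathcal G''$, linear programming duality gives
$$
\max_i|w_i|=\sup_{u\neq0}\frac{u^T\tilde t_j}{\sum_{A_j}|u^Tg_{ij}|}\le C_2\|\tilde t_j\|/n.
$$

Let $O$ and $F$ be the subjects of $A_j$ who stay and who leave at visit $j$, so that $|F|=nf_j$. Let $G_O$ and $G_F$ have rows $g_{ij}^T$. Let $\hat e$ be the residual vector from least squares of $Z_{ij}$ on $g_{ij}$ over all of $A_j$. By the normal equations, the errors of the filled-in standardized responses form the vector
$$
e^*=\{I+G_F(G_O^TG_O)^{-1}G_F^T\}\hat e_F,
$$
and $\|e^*\|\le C\|\hat e_F\|$ on $\mathcal G''$. Moreover,
$$
\zeta_j=\sum_{i\in A_j}w_iZ_{ij}-\sum_{i\in F}w_ie_i^*.
$$

Let $M_j$ be the first sum divided by $\|\tilde t_j\|$ when the bound on the weights holds, and zero otherwise. It is conditionally sub-Gaussian with proxy $C/n$. On $\mathcal G''$ we obtain $\zeta_j=\|\tilde t_j\|(M_j+r_j)$, with
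$$
|r_j|\le C(f_j/n)^{1/2}\|\hat e_F\|.
$$
Since $\|\hat e\|^2\le\sum_iZ_{ij}^2\le Cn$, we have $\sum_jr_j^2\le C\sum_jf_j\le C$. The argument following (6) then gives, with probability at least $0.95$, that $\mathcal G''$ holds and
$$
|a^T\zeta|\le C\Big(\|a\|/\sqrt n+\sum_j|a_j||r_j|\Big).
$$

Each $\hat e_i$ is conditionally sub-Gaussian with proxy $K^2$. Thus $B_j=n^{-1}\sum_{A_j}\exp\{\hat e_i^2/(4K^2)\}$ has mean at most $\sqrt2$. Jensen's inequality over $F$ gives $\|\hat e_F\|^2\le4K^2nf_j\log(1+B_j/f_j)$. The function $(f,B)\mapsto f\sqrt{\log(1+B/f)}$ is jointly concave, being the perspective of a concave function. Therefore
$$
E(|r_j|1_{\mathcal G''})\le Cp_j\sqrt{\log(1+\sqrt2/p_j)}\le Cp_j\sqrt{\log(e/p_j)}.
$$
Markov's inequality completes the proof. ∎

### A.6 Proof of Proposition 1

Let the responses at all visits other than $n$ and $n+1$ be independent standard normal variables. Put
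$$
Y_n=\theta^T(1,Y_1,\dots,Y_{n-1})^T+W,\qquad Y_{n+1}=W+n^{-1/2}N,
$$
where $W\sim N(\pm\delta,1)$ and $N\sim N(0,1)$ are independent of each other and of those responses. Subjects leave only at visit $n+1$, and they stay with probability $\min(\phi_+,\phi_-)(W)/\phi_\pm(W)$, where $\phi_\pm$ is the density of $W$.

For each $\theta$, the variable $W$ is a function of the observed past, so the mechanism is MAR. The dropout probability is at most $\delta$, and $\mu_{n+1}=\pm\delta$. Here $a_n=1$, $a_{n+1}=n^{-1/2}$ and the other $a_j$ vanish, so (1) is at most $2/\sqrt n$. Apart from visit $n$, the observed data have the same law under both signs, and this law does not depend on $\theta$.

Give $\theta$ the prior $N(0,s^2I_n)$. The $n\times n$ matrix $G$ with rows $(1,Y_{i1},\dots,Y_{i,n-1})$ is almost surely invertible. Given all other variables, the responses at visit $n$ have law $N((W_i)_{i\le n},s^2GG^T)$. Its total variation distance from $N(0,s^2GG^T)$ tends to zero as $s\to\infty$. By dominated convergence, the distance between the two mixtures of observed laws also tends to zero. Hence, for some sign and some $\theta$, the error is at least $\delta$ with probability at least $1/3$. ∎

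## References

[1] S. Athey, G.W. Imbens, and S. Wager, *Approximate residual balancing: Debiased inference of average treatment effects in high dimensions*, J. R. Stat. Soc. Ser. B 80 (2018), pp. 597–623.

[2] A. Aue, S. Hörmann, and M. Ofner, *Inference for sparsely sampled Gauss–Markov processes under outcome-dependent dropout*, arXiv:2609.23617, 2026.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[4] M. Chen, C. Gao, and Z. Ren, *Robust covariance and scatter matrix estimation under Huber's contamination model*, Ann. Statist. 46 (2018), pp. 1932–1960.

[5] R. Cleve, *Limits on the security of coin flips when half the processors are faulty*, Proc. 18th ACM Symposium on Theory of Computing, 1986, pp. 364–369.

[6] M. Danilov, V.J. Yohai, and R.H. Zamar, *Robust estimation of multivariate location and scatter in the presence of missing data*, J. Amer. Statist. Assoc. 107 (2012), pp. 1178–1186.

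[7] L. Devroye, A. Mehrabian, and T. Reddad, *The total variation distance between high-dimensional Gaussians with the same mean*, arXiv:1810.08693, 2018.

[8] L. Devroye, A. Mehrabian, and T. Reddad, *The minimax learning rates of normal and Ising undirected graphical models*, Electron. J. Stat. 14 (2020), pp. 2338–2361.

[9] I. Díaz, *Longitudinal causal inference under informative missingness using the self-censoring model*, arXiv:2610.09234, 2026.

[10] P. Diggle and M.G. Kenward, *Informative drop-out in longitudinal data analysis*, Appl. Statist. 43 (1994), pp. 49–93.

[11] D.L. Donoho and M. Gasko, *Breakdown properties of location estimates based on halfspace depth and projected outlyingness*, Ann. Statist. 20 (1992), pp. 1803–1827.

[12] C. Gao, *Robust regression via multivariate regression depth*, Bernoulli 26 (2020), pp. 1139–1170.

[13] P.W. Goldberg and M.R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Mach. Learn. 18 (1995), pp. 131–148.

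[14] S.B. Hopkins, G. Kamath, M. Majid, and S. Narayanan, *Robustness implies privacy in statistical estimation*, Proc. 55th ACM Symposium on Theory of Computing, 2023.

[15] M.G. Kenward, G. Molenberghs, and H. Thijs, *Pattern-mixture models with proper time dependence*, Biometrika 90 (2003), pp. 53–71.

[16] Y. Lyubarskii and R. Vershynin, *Uncertainty principles and vector quantization*, IEEE Trans. Inform. Theory 56 (2010), pp. 3491–3501.

[17] T. Ma, K.A. Verchand, T.B. Berrett, T. Wang, and R.J. Samworth, *Estimation beyond missing (completely) at random*, arXiv:2410.10704, 2024.

[18] M. Pourahmadi, *Joint mean–covariance models with applications to longitudinal data: Unconstrained parameterisation*, Biometrika 86 (1999), pp. 677–690.

[19] G. Qin and Z. Zhu, *Robust estimation of mean and covariance for longitudinal data with dropouts*, J. Appl. Stat. 42 (2015), doi:10.1080/02664763.2014.999033.

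[20] P.J. Rousseeuw and M. Hubert, *Regression depth*, J. Amer. Statist. Assoc. 94 (1999), pp. 388–402.

[21] D.O. Scharfstein, A. Rotnitzky, and J.M. Robins, *Adjusting for nonignorable drop-out using semiparametric nonresponse models*, J. Amer. Statist. Assoc. 94 (1999), pp. 1096–1120.

[22] J. Sun and F.W. Crawford, *The role of discretization scales in causal inference with continuous-time treatment*, arXiv preprint, 2023.

[23] G. Tang, R.J.A. Little, and T.E. Raghunathan, *Analysis of multivariate missing data with nonignorable nonresponse*, Biometrika 90 (2003), pp. 747–764.

[24] K.A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi, *High-dimensional estimation with missing data: Statistical and computational limits*, arXiv:2603.16712, 2026.

[25] Y.G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist. 13 (1985), pp. 768–774.
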